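\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prob}{Problem}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}
\title{A Short Proof of the Runtime Guarantee for\\ Block Coordinate Gradient Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block coordinate gradient coding makes use of slow workers by protecting different coordinates of a gradient against different numbers of stragglers. Wang, Cui, Li, Zou and Xiong reduced its design for $N$ workers to the choice of $N$ block sizes. They gave two explicit choices whose expected runtimes, under a shifted-exponential distribution, are within factors $\mathcal{O}((\log N)^2)$ and $\mathcal{O}(\log N)$ of the optimum. This paper proves that guarantee by one chain of three inequalities, which gives $\mathcal{O}(\log N)$ for both choices. The only quantity that has to be computed is the mean cycle time of the slowest worker. We also obtain the reduction to blocks from a single comparison that needs no monotonicity lemma. Finally, by refining one step of the proof, we show that both factors are bounded in $N$ and are in fact $1+\mathcal{O}(1/\log N)$.
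\end{abstract}

\section{Introduction}

Large training sets are commonly spread over many workers, whose results a master combines into a gradient. An iteration can then be held up by a few slow workers, called \emph{stragglers}. A full straggler never answers. A partial straggler answers late, so part of its work can still be put to use.

Coding reduces the wait at the price of redundant computation. \emph{Gradient coding}~\cite{Tandon} recovers a general gradient from any sufficiently large set of workers. \emph{Hierarchical coded computation}~\cite{Ferdinand,Kiani} splits a matrix product into layers of different rates, so that partial stragglers contribute to the early layers. Wang \emph{et al.}~\cite{Wang}, with an extended version in~\cite{WangLong}, let the redundancy of a gradient code depend on the coordinate and minimize the expected runtime. They reduce the problem to one about $N$ block sizes \cite[Theorem~1]{Wang} and solve two deterministic versions of it \cite[Theorems~2 and~3]{Wang}. Their analysis leads up to \cite[Theorem~4]{Wang}, which we call the main theorem: for shifted-exponential cycle times, these two solutions are within factors $\mathcal{O}((\log N)^2)$ and $\mathcal{O}(\log N)$ of the optimum.

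The proof in~\cite{Wang} handles the two solutions separately. For the first, it invokes the formula for the means of all order statistics. For the second, it invokes the Cauchy--Schwarz inequality and a formula, proved by induction, that expresses their harmonic means through alternating sums of exponential integrals. The calculations from these ingredients to the two bounds are not displayed. We know of no simpler earlier proof.\footnote{Our comparison is with the proofs printed in~\cite{Wang}. The extended version~\cite{WangLong} also reports sub-linear gaps; we have not examined its appendices.}

This paper shows that none of these ingredients is needed. First, we prove the reduction to blocks by observing that sorting the redundancies never increases the runtime. Next, for completeness, we recall the closed forms of the two solutions. Then, we prove the main theorem (Theorem~\ref{thm:main}), with the factor $\mathcal{O}(\log N)$ for both solutions. The idea is that each solution is optimal for a system of workers that is no slower than the average system, and that the runtime is monotone and homogeneous in the cycle times. This proof uses no other theorem or lemma of this paper, not even the closed forms. Finally, we show that both factors tend to $1$ (Theorem~\ref{thm:refined}).

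We keep from~\cite{Wang} the lower bound on the optimum by Jensen's inequality. Comparing an expected maximum from both sides with a maximum of means is a familiar device, used for task allocation in~\cite{ATA}, for example. Theorem~\ref{thm:refined} is the only theorem that relies on quoted results, namely R\'enyi's representation~\cite{Renyi} and the H\'ajek--R\'enyi inequality~\cite{HR}. See~\cite{BT} for other concentration bounds derived from that representation.

\section{System Setting}

We use the model of~\cite{Wang} and write $[N]\triangleq\{1,\dots,N\}$. A master and $N$ workers compute a gradient with $L$ coordinates over $M$ samples. Worker $n$ needs time $T_n$ per CPU cycle. The entries of $\bT\triangleq(T_n)_{n\in[N]}$ are positive and i.i.d.\ with finite mean, and their order statistics are $T_{(1)}\le\dots\le T_{(N)}$. The code may depend on their distribution but not on their values. Communication, encoding and decoding times are neglected.

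The \emph{shifted-exponential distribution} with rate $\mu>0$ and shift $t_0>0$ is given by $\Pr[T_n>t_0+u]=e^{-\mu u}$ for $u\ge0$. A positive shift is also required in~\cite{Wang}, whose bounds divide by $t_0$. We write $H_n\triangleq\sum_{i=1}^n 1/i$, with $H_0\triangleq0$.

\section{Coordinate Gradient Coding}

A scheme is specified by $\bs\in\{0,\dots,N-1\}^L$. Coordinate $l$ is encoded with the code of~\cite{Tandon} for $s_l$ stragglers. Each worker therefore processes $s_l+1$ of the $N$ equal parts of the data for this coordinate, and any $N-s_l$ answers suffice. The workers go through the coordinates in the order $1,\dots,L$, so the overall runtime is
\begin{equation}\label{eq:tau}
\tau(\bs,\bT)\triangleq\max_{l\in[L]}\ T_{(N-s_l)}\sum_{i=1}^{l}(s_i+1).
\end{equation}
In~\cite{Wang}, every runtime carries the constant factor $Mb/N$, the number of cycles per coordinate and part. It affects neither minimizers nor ratios, and we set it to $1$.

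\section{Optimization-based Block Coordinate Gradient Coding}

The design problem and its block version are as follows.

\begin{Prob}[Choice of Redundancies]\label{p:s}
\[
\tau^*_{\rm avg}\triangleq\min_{\bs\in\{0,\dots,N-1\}^L}\E[\tau(\bs,\bT)].
\]
\end{Prob}

Let $\mathcal{X}$ be the set of nonnegative real vectors $\bx=(x_0,\dots,x_{N-1})$ with sum $L$. For $\bx\in\mathcal{X}$, put $w_n(\bx)\triangleq\sum_{i=0}^n(i+1)x_i$ and
\begin{equation}\label{eq:tauhat}
\hat\tau(\bx,\bT)\triangleq\max_{0\le n\le N-1}\ T_{(N-n)}\,w_n(\bx).
\end{equation}

\begin{Prob}[Choice of Block Sizes]\label{p:x}
\[
\hat\tau^*_{\rm avg}\triangleq\min_{\bx\in\mathcal{X}\cap\mathbb{Z}^N}\E[\hat\tau(\bx,\bT)].
\]
\end{Prob}

Let $\bx(\bs)$ be the histogram of $\bs$, that is, $x_n(\bs)\triangleq|\{l:s_l=n\}|$. Each $\bx\in\mathcal{X}\cap\mathbb{Z}^N$ is the histogram of exactly one nondecreasing vector $\bs(\bx)$, given by $s_l(\bx)=\min\{i:x_0+\dots+x_i\ge l\}$.

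\begin{Thm}[Reduction to Blocks]\label{thm:blocks}
We have $\tau^*_{\rm avg}=\hat\tau^*_{\rm avg}$. If $\bs^*$ solves Problem~\ref{p:s}, then $\bx(\bs^*)$ solves Problem~\ref{p:x}. If $\bx^*$ solves Problem~\ref{p:x}, then $\bs(\bx^*)$ solves Problem~\ref{p:s}.
\end{Thm}

\begin{IEEEproof}
It suffices to show that $\hat\tau(\bx(\bs),\bT)\le\tau(\bs,\bT)$, with equality for nondecreasing $\bs$. Note that
\[
w_n(\bx(\bs))=\sum_{i:\,s_i\le n}(s_i+1).
\]
If this sum is not empty, let $l$ be its last index. Then the sum is at most $\sum_{i\le l}(s_i+1)$, and $T_{(N-n)}\le T_{(N-s_l)}$. So term $n$ of~\eqref{eq:tauhat} is at most term $l$ of~\eqref{eq:tau}. Conversely, if $\bs$ is nondecreasing, then $i\le l$ implies $s_i\le s_l$, so every term $l$ of~\eqref{eq:tau} is at most term $s_l$ of~\eqref{eq:tauhat}.
\end{IEEEproof}

This is \cite[Theorem~1]{Wang}. The existence of a nondecreasing optimal solution, which is established beforehand in \cite[Lemma~1]{Wang}, is now a consequence.

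\begin{Rem}
Although we do not need it, every optimal $\bs$ is nondecreasing, so the correspondence in Theorem~\ref{thm:blocks} is a bijection. If $s_k>s_{k+1}$, lower $s_k$ to $s_{k+1}$, as in~\cite{Wang}. No term $l\ne k$ of~\eqref{eq:tau} grows, and the new term $k$ is below the new term $k+1$, so $\tau$ does not grow. The total load $W=\sum_l(s_l+1)$ falls to some $W'<W$, and $\tau$ falls strictly whenever $T_{(N)}W'<T_{(1)}W$. This has positive probability, since it holds when all $T_n$ are close enough to one positive point of their support.
\end{Rem}

The benchmark in the main theorem allows real block sizes.

\begin{Prob}[Continuous Relaxation]\label{p:ct}
\[
\hat\tau^*_{\rm avg\text{-}ct}\triangleq\min_{\bx\in\mathcal{X}}\E[\hat\tau(\bx,\bT)].
\]
\end{Prob}

\section{Solutions}

\subsection{Approximate Solutions}

An approximate solution is obtained by substituting a fixed vector $\ba$ with $0<a_1\le\dots\le a_N$ for $\bT$.

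\begin{Prob}[Deterministic Cycle Times]\label{p:a}
\[
\bx^{\ba}\triangleq\argmin_{\bx\in\mathcal{X}}\hat\tau(\bx,\ba).
\]
\end{Prob}

The solutions $\bx^{\rm(t)}$ and $\bx^{\rm(f)}$ of~\cite{Wang} are the cases $\ba=\bt$ and $\ba=\bt'$, respectively, where
\[
t_n\triangleq\E[T_{(n)}],\qquad t'_n\triangleq1\big/\E[1/T_{(n)}],\qquad n\in[N].
\]
The next statement contains \cite[Theorems~2 and~3]{Wang}. Its proof is the weighting argument of that paper, and nothing below depends on it.

\begin{Thm}[Closed Form]\label{thm:closed}
The unique solution of Problem~\ref{p:a} is given by $x^{\ba}_0=m/a_N$ and
\[
x^{\ba}_n=\frac{m}{n+1}\Big(\frac1{a_{N-n}}-\frac1{a_{N+1-n}}\Big),\quad n\in[N-1],
\]
where $m\triangleq L\big/\big(\sum_{n=1}^{N-1}\frac1{n(n+1)a_{N+1-n}}+\frac1{Na_1}\big)$.
\end{Thm}

\begin{IEEEproof}
Put $\beta_n\triangleq\frac1{(n+1)(n+2)}$ for $n<N-1$, and $\beta_{N-1}\triangleq\frac1N$. Since $x_n=(w_n-w_{n-1})/(n+1)$ with $w_{-1}\triangleq0$, we have the identity $\sum_nx_n=\sum_n\beta_nw_n(\bx)$. For $\bx\in\mathcal{X}$, it gives
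\[
L\le\hat\tau(\bx,\ba)\sum_{n=0}^{N-1}\frac{\beta_n}{a_{N-n}}=\hat\tau(\bx,\ba)\,\frac Lm.
\]
Thus $\hat\tau(\bx,\ba)\ge m$, with equality exactly when $w_n(\bx)=m/a_{N-n}$ for all $n$. These equations define the stated vector. It is nonnegative because $\ba$ is nondecreasing, and it has sum $L$ by the identity.
\end{IEEEproof}

\subsection{Analysis of Approximate Solutions}

We now prove the main theorem. Denote the multiplicative gap of $\bx^{\ba}$ by
\[
G(\ba)\triangleq\E[\hat\tau(\bx^{\ba},\bT)]\big/\hat\tau^*_{\rm avg\text{-}ct}\ \ge1.
\]
In this notation, \cite[Theorem~4]{Wang} states that $G(\bt)=\mathcal{O}((\log N)^2)$ and $G(\bt')=\mathcal{O}(\log N)$ for a shifted-exponential distribution and every $L$.

\begin{Thm}[Logarithmic Gaps]\label{thm:main}
Let the cycle times have any distribution with $T_n\ge t_0>0$. For all $N$ and $L$ and for $\ba\in\{\bt,\bt'\}$,
\begin{equation}\label{eq:gap}
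G(\ba)\le\E\Big[\max_{n\in[N]}\frac{T_{(n)}}{a_n}\Big]\le\frac{\E[T_{(N)}]}{t_0}.
\end{equation}
In particular, for a shifted-exponential distribution,
\[
\max\{G(\bt),G(\bt')\}\le1+\frac{H_N}{\mu t_0}=\mathcal{O}(\log N).
\]
\end{Thm}

\begin{IEEEproof}
A harmonic mean is at most the arithmetic mean, so $t_0\le a_n\le\E[T_{(n)}]$ in both cases. Let $R\triangleq\max_nT_{(n)}/a_n$, and note that $R\le T_{(N)}/t_0$. For every $\bx\in\mathcal{X}$,
\[
\hat\tau(\bx^{\ba},\bT)\overset{(a)}{\le}R\,\hat\tau(\bx^{\ba},\ba)
\overset{(b)}{\le}R\,\hat\tau(\bx,\ba)
\overset{(c)}{\le}R\,\E[\hat\tau(\bx,\bT)],
\]
where $(a)$ holds term by term in~\eqref{eq:tauhat}, $(b)$ is the definition of $\bx^{\ba}$, and $(c)$ holds because, for each $n$,
\[
a_{N-n}w_n(\bx)\le\E[T_{(N-n)}w_n(\bx)]\le\E[\hat\tau(\bx,\bT)].
\]
Taking expectations and minimizing over $\bx$ gives~\eqref{eq:gap}. In the shifted-exponential case, the substitution $v=1-e^{-\mu u}$ gives
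\begin{align*}
\E[T_{(N)}]-t_0&=\int_0^\infty\big(1-(1-e^{-\mu u})^N\big)\,du\\
&=\frac1\mu\int_0^1\frac{1-v^N}{1-v}\,dv=\frac{H_N}{\mu},
\end{align*}
which proves the last claim.
\end{IEEEproof}

For $\bx^{\rm(f)}$, Theorem~\ref{thm:main} recovers exactly the explicit bound of~\cite{Wang}. For $\bx^{\rm(t)}$, it saves a factor of order $\log N$.\footnote{The explicit bound on $G(\bt)$ printed in~\cite{Wang} is ours multiplied by $(H_N+1)/(\mu t_0)$, so ours implies it once $H_N+1\ge\mu t_0$. Some such condition is needed, since the printed bound falls below $1$ when $N$ is fixed and $\mu t_0$ is large. The asymptotic statement is unaffected.} The chain of inequalities does not depend on the shape of $\mathcal{X}$. It therefore remains valid if the same further constraints, such as integrality or a limit on the redundancy, are imposed on Problems~\ref{p:ct} and~\ref{p:a}.

\subsection{Refined Analysis of Approximate Solutions}

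The proof of the main theorem is complete. We now go beyond it and show that the remaining logarithm comes only from the second inequality in~\eqref{eq:gap}. In this part the distribution is shifted-exponential, and we use two classical results.

\emph{R\'enyi's representation}~\cite{Renyi}: there are independent exponential variables $Z_1,\dots,Z_N$ of mean $1$ such that
\[
T_{(n)}=t_0+\sum_{i=1}^nc_iZ_i,\qquad c_i\triangleq\frac1{\mu(N+1-i)}.
\]
In particular, $t_n=t_0+c_1+\dots+c_n$, which also holds for $n=0$.

\emph{H\'ajek--R\'enyi inequality}~\cite{HR}: if $Y_1,\dots,Y_N$ are independent with mean zero and finite variance, and $0<b_1\le\dots\le b_N$, then for $u>0$,
\[
\Pr\Big[\max_{n\in[N]}\frac{|Y_1+\dots+Y_n|}{b_n}\ge u\Big]\le\frac1{u^2}\sum_{n=1}^N\frac{\E[Y_n^2]}{b_n^2}.
\]

Even here, no exact formula for $\bt'$ is required. The following estimate is enough. Its proof uses size biasing, a standard technique surveyed in~\cite{AGK}.

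\begin{Lem}[Interlacing of Means]\label{lem:inter}
For all $n\in[N]$, we have $t_{n-1}\le t'_n\le t_n$.
\end{Lem}

\begin{IEEEproof}
Only the first inequality remains to be shown. Put $S\triangleq t_0+\sum_{i<n}c_iZ_i$. For $i<n$, the sum $Z_i+Z_n$ has density $ze^{-z}$, so $\E[Z_ig(Z_i)]=\E[g(Z_i+Z_n)]$ for measurable $g\ge0$. Conditioning on the other $Z_j$ and using $c_i\le c_n$, we get
\[
\E\Big[\frac{Z_i}{S}\Big]=\E\Big[\frac1{S+c_iZ_n}\Big]\ge\E\Big[\frac1{T_{(n)}}\Big]=\frac1{t'_n}.
\]
Also $\E[1/S]\ge1/t'_n$. Hence
\[
1=t_0\,\E\Big[\frac1S\Big]+\sum_{i<n}c_i\,\E\Big[\frac{Z_i}S\Big]\ge\frac{t_{n-1}}{t'_n},
\]
as claimed.
\end{IEEEproof}

\begin{Thm}[Asymptotic Optimality]\label{thm:refined}
For all $N$, $L$, $\mu$ and $t_0$,
\[
G(\bt)<6.2,\qquad G(\bt')<6.2\,\max\Big\{3,\ 1+\frac1{N\mu t_0}\Big\}.
\]
For fixed $\mu t_0$, both gaps are $1+\mathcal{O}(1/\log N)$ as $N\to\infty$, uniformly in $L$.
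\end{Thm}

\begin{IEEEproof}
Put $\rho_n\triangleq c_n/t_n$ and $\delta\triangleq(\sum_n\rho_n^2)^{1/2}$. First, the H\'ajek--R\'enyi inequality with $Y_n=c_n(Z_n-1)$ and $b_n=t_n$ gives
\[
\E\Big[\max_n\frac{T_{(n)}}{t_n}\Big]\le1+\int_0^\infty\min\Big\{1,\frac{\delta^2}{u^2}\Big\}\,du=1+2\delta.
\]
By~\eqref{eq:gap} and Lemma~\ref{lem:inter},
\begin{equation}\label{eq:delta}
G(\bt)\le1+2\delta,\qquad G(\bt')\le(1+2\delta)\max_n\frac{t_n}{t_{n-1}}.
\end{equation}

Next, $t_n\ge n/(\mu N)$ implies
\[
\rho_n\le\frac{N}{n(N+1-n)}\le\frac1n+\frac1{N+1-n}.
\]
By the triangle inequality, $\delta\le2\pi/\sqrt6<2.6$. Moreover, $t_1/t_0=1+1/(N\mu t_0)$. For $n\ge2$ we have $c_n\le2c_{n-1}\le2t_{n-1}$, so $t_n/t_{n-1}\le3$. Now~\eqref{eq:delta} gives the two explicit bounds.

Finally, let $k\triangleq N+1-n$. Since $\mu(t_N-t_n)=H_{k-1}$ and $\mu t_N\ge H_N$,
\[
\rho_n=\frac1{k\mu t_N}\cdot\frac{t_N}{t_n}\le\frac1{H_N}\cdot\frac1k\Big(1+\frac{H_{k-1}}{\mu t_0}\Big).
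\]
The factor multiplying $1/H_N$ does not depend on $N$ and is square-summable over $k\ge1$. Thus $\delta=\mathcal{O}(1/\log N)$. Once $\delta<1$, we also have $t_n/t_{n-1}=1/(1-\rho_n)\le1/(1-\delta)$, and the last claim follows from~\eqref{eq:delta}.
\end{IEEEproof}

Theorem~\ref{thm:refined} shows that the relative gain from solving the stochastic Problem~\ref{p:ct} exactly, instead of using either closed form, vanishes as $N$ grows.

\section{Numerical Results}

Table~\ref{tab} evaluates the bounds at $\mu=10^{-3}$ and $t_0=50$, values used in the experiments of~\cite{Wang}. The entries come from the formulas and are rounded up; no simulation is involved. The constants in Theorem~\ref{thm:refined} have not been optimized, and the gaps observed in~\cite{Wang} are smaller still.

\begin{table}[h]
\centering
\caption{Upper bounds on the multiplicative gaps.}\label{tab}
\begin{tabular}{l|cc|cc}
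\hline
 & \multicolumn{2}{c|}{$N=20$} & \multicolumn{2}{c}{$N=50$}\\
 & $G(\bt)$ & $G(\bt')$ & $G(\bt)$ & $G(\bt')$\\
\hline
Proof of \cite[Theorem~4]{Wang} & 6709 & 73 & 10007 & 91\\
Theorem~\ref{thm:main} & 73 & 73 & 91 & 91\\
Theorem~\ref{thm:refined} & 6.2 & 18.6 & 6.2 & 18.6\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The runtime guarantee of~\cite{Wang} follows from the minimality that defines the two approximate solutions, together with the mean of the largest cycle time. This argument treats both solutions at once and gives a logarithmic gap for each. The reduction to blocks follows from a term-by-term comparison of two maxima. Adding a classical maximal inequality and an interlacing of means shows that both solutions are asymptotically optimal for shifted-exponential cycle times.

\end{document}
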